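# On the Limits of Linearity from Aggregation in Synthetic Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Sridhar, Misra and Blei justify synthetic control (SC) with a fine-grained model. Groups are mixtures of individual types, the linear factor model arises by averaging, and an SC is a reweighting of populations. We ask the converse question: which factor panels can arise in this way? For an arbitrary panel, we give an exact formula for the least individual-level variance at which every perfectly fitting SC can be a reweighting. For $J$ groups with Gaussian loadings on $R$ factors, we find two sharp, reciprocal thresholds. Let $\eta$ be the between-group share of the variance and let $\Lambda=2\log(J/R)$. Perfect fit can certify a reweighting only up to $\eta R=1/\Lambda$, and $o(J)$ types can generate the panel only up to $\eta R=\Lambda$. Far above the second threshold, every fine-grained model of the rank-$R$ panel has rank $(1-o(1))J$. It also admits a next period, no more variable than an observed factor, in which bounded weights predict nothing for almost every target.

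## 1 Introduction

An SC estimates a treated unit's counterfactual by a weighted combination of untreated donors [AG03; ADH10]. In the standard example, the weights are chosen so that other states reproduce California's cigarette sales before its tobacco program.

[SSMB22] explain why such weights should keep working. Each state is a fixed mixture of types of people, and each type behaves in the same way in every state. If the weights reproduce California's *mixture*, they reproduce its average outcome however behavior changes. No linearity is required of individuals.

An analyst sees only that the weights reproduce past *outcomes*. Can such a fit always be attributed to a match of mixtures? Consider Table 1.

| | Year 1 | Year 2 |
|---|---|---|
| Target | 0.9 | 0.9 |
| Donor A | 0.9 | 0.1 |
| Donor B | 0.1 | 0.9 |
| Donor C | 0.1 | 0.1 |

**Table 1:** Hypothetical fractions of smokers in four states.

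The combination A + B − C matches the target's whole outcome distribution in each year. Yet we will see that there is no set of types, observed or not, for which it matches the target's mixture.

The obstruction is that population shares are non-negative. This limits how fast they can vary linearly across groups. Large differences between groups must then come from much larger differences between types, and those are visible in the variance of individual outcomes. Quantifying this has three consequences.

First, the reweighting interpretation can be refuted from pre-intervention means and variances. We give all the inequalities that it imposes on them (Theorem 1).

Second, the number of types, which [SSMB22] liken to the number of factors, may have to be exponentially larger. We find the exponent for Gaussian loadings (Theorem 2).

Finally, when there are many strong factors, aggregation explains none of the low-rank structure. Every population that generates the panel could as easily have generated nearly independent group outcomes (Theorem 3).

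**Organization.** Section 2 formulates the question. Section 3 treats arbitrary panels, Section 4 treats factor models, and Section 5 discusses limitations. The appendices contain the proofs.

### 1.1 Related Work

The closest work on SC is [SSMB22] and its sequel [NSB23], which bounds the bias from mismatched mixtures using external demographic data. [RB26] develop an SC for disaggregated data, and [Spr26] studies shocks outside the span of the pre-intervention factors. We give conditions under which a mismatch, and hence room for such a shock, is unavoidable.

The question has a counterpart in the foundations of physics. With groups read as preparations and periods as measurements, our "faithfulness" is preparation noncontextuality [Spe05]. Table 1 is the two-bit scenario of [Spe+09]. For fully specified outcome probabilities, noncontextuality is equivalent to simplex embeddability [Sch+21]. [Mar20] bounds the size of its failure, and [Ros+25] study how often it fails for random quantum states. Our outcomes are unbounded and constrained only in variance. To our knowledge, the resulting formula and thresholds are new.

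The question is also one of matrix factorization. Without a variance constraint, $R+1$ types always suffice [GK15]. With one, a fine-grained model is an unbiased vector quantizer. The cost of representing a *whole ball* with $k$ bounded codewords is known up to constants [CP88; Glu89; GKMM19], and our upper bound in Theorem 2(b) uses the random codebook of [GKMM19]. Our lower bounds hold when only $J$ sample points are represented and the codewords adapt to them. They constrain the rank rather than the number of codewords, and they give the sharp constant for all $R\ll k\ll J$.

## 2 Data and Problem Formulation

### 2.1 The Observed Data

There are $J$ groups and $T$ pre-intervention periods. Group $j$ has mean trajectory $\mu_j\in\mathbb R^T$. We pool the groups with equal shares, and write $\bar\mu$ for the pooled mean and $\sigma_t^2$ for the pooled variance of individual outcomes at time $t$. These population quantities are taken as known. Norms $|\cdot|$ are Euclidean, and $\mathbb B$ is the unit ball.

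### 2.2 Fine-Grained Models

The two invariance assumptions of [SSMB22], independent causal mechanism and stable distributions, yield the following structure. A *model* of the panel consists of a finite set of types $s$, a distribution $P_j$ on types for each group, and type trajectories $\lambda(s)\in\mathbb R^T$, with

$$\mu_j=\sum_s P_j(s)\lambda(s).$$

The types are the values of their minimal invariant set. The *rank* of a model is the rank of the matrix $(P_j(s))$, which is at most the number of types.

Let $\bar P=\frac1J\sum_jP_j$, and discard types with $\bar P(s)=0$. The *heterogeneity* of a model is

$$H=\sum_s\bar P(s)\,|\lambda(s)-\bar\mu|^2 .$$

A model is *consistent* with the variances if $\operatorname{Var}_{\bar P}(\lambda_t)\le\sigma_t^2$ for all $t$. This is necessary by the law of total variance, and within-type noise can supply any remainder. Consistency implies $H\le\sum_t\sigma_t^2$.

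### 2.3 Fit, Validity and Faithfulness

Let $(\beta_i)_{i\ne j}$ be real weights that sum to one. They *fit* target $j$ if $\mu_j=\sum_i\beta_i\mu_i$. They are *valid* if $P_j=\sum_i\beta_iP_i$. Valid weights are exactly those that recover the counterfactual for every post-intervention mechanism, and the identification argument of [SSMB22] works by producing them.

A model is *faithful* if, for every target, all weights that fit are valid.

**Remark 1.** Call $c\in\mathbb R^J$ a relation if $\sum_jc_j=0$ and $\sum_jc_j\mu_j=0$. A model is faithful exactly when every relation satisfies $\sum_jc_jP_j=0$. If target $j$ has a fit, the relations with $c_j\neq0$ span all relations. So in an unfaithful model, *every* target that has a fit has an invalid one.

## 3 The Variance Required for Reweighting

Let $\mathcal C$ be the convex hull of the points $\mu_j-\bar\mu$, and define

$$\rho(\mathcal C)=\max\Big\{\operatorname{tr}Q^{1/2}\;:\;Q\succeq0,\ b\in\mathbb R^T,\ \ b+(Q+bb^\top)^{1/2}\,\mathbb B\subseteq\mathcal C\Big\}.\tag{1}$$

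For $b=0$, the objective is the sum of the semi-axes of an ellipsoid inscribed in $\mathcal C$. The term $bb^\top$ is a correction for ellipsoids that are off center.

**Theorem 1 (Faithful Models).** *For every panel:*

*(a) The least heterogeneity of a faithful model is $\rho(\mathcal C)^2$.*

*(b) A faithful model consistent with the variances exists if and only if $\rho(D\mathcal C)^2\le\sum_td_t^2\sigma_t^2$ for every positive diagonal matrix $D=\operatorname{diag}(d_t)$.*

*(c) In any model with $H<\rho(\mathcal C)^2$, there are a target $j$, weights $\beta$ that fit it, and a type $s$ such that*

$$\sum_{i\neq j}\beta_iP_i(s)-P_j(s)\ \ge\ \Big(\frac{\rho(\mathcal C)}{\sqrt H}-1\Big)\bar P(s).$$

Appendix A gives the proof.

With one period, $\rho^2=(\max_j\mu_j-\bar\mu)(\bar\mu-\min_j\mu_j)$. With several periods, the semi-axes are added before they are squared, so the required variance can grow quadratically in the dimension.

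In Table 1, $\mathcal C$ contains a centered disc of radius $0.4$, so $\rho^2\ge0.64$. The outcomes are binary, so $\sigma_1^2+\sigma_2^2=0.5$. The panel has only one relation up to scale, and therefore A + B − C is invalid in every consistent model.

## 4 Factor Models

### 4.1 Assumptions

We now ask when the usual factor model has a fine-grained explanation.

**G1. (Gaussian Loadings)** $\mu_j=\delta+Fu_j$, where $\delta\in\mathbb R^T$, the matrix $F\in\mathbb R^{T\times R}$ has orthonormal columns, and the $u_j$ are independent $N(0,I_R)$.

**G2. (Many Donors, Many Factors)** $J\to\infty$, $\log J=o(R)$, and $R\le J^{1-\gamma}$ for a fixed $\gamma>0$.

Write $\Lambda=2\log(J/R)$. "With high probability" means with probability tending to one.

These conditions favor SC. In a matrix with $J$ rows and rank $o(J)$, the leverages $\ell_j$ sum to $o(J)$. If $\ell_j<1$, row $j$ is a combination of the others with squared coefficient norm $\ell_j/(1-\ell_j)$. Applying this to the rows $(1,u_j)$ shows that all but $o(J)$ targets have a perfect fit with $|\beta|=o(1)$.

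### 4.2 Two Thresholds

**Theorem 2 (Sharp Costs).** *Assume G1 and G2.*

*(a) The least heterogeneity of a faithful model is $(1+o_P(1))\,R^2\Lambda$.*

*(b) If $k/R\to\infty$ and $k=o(J)$, the infimum of the heterogeneity over models of rank at most $k$ is*

$$(1+o_P(1))\,\frac{R^2}{2\log(k/R)} .$$

*The same holds for models with at most $k$ types.*

Appendix C gives the proof.

To read the theorem, fix a variance budget $h\ge R$ and consider the models with $H\le h$. The between-group variance is about $R$, so its share of the budget is $\eta=R/h$. For each fixed $\varepsilon>0$, the following hold with high probability.

| Regime | A faithful model | A model of rank $o(J)$ |
|---|---|---|
| $\eta R\le(1-\varepsilon)/\Lambda$ | exists | exists |
| $(1+\varepsilon)/\Lambda\le\eta R\le(1-\varepsilon)\Lambda$ | does not exist | exists |
| $\eta R\ge(1+\varepsilon)\Lambda$ | does not exist | does not exist |

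In the last column, existence follows by taking $k=\lceil J/\log J\rceil$, and non-existence holds for each deterministic rank bound $k=o(J)$. When $\eta R\to\infty$ in the middle regime, the least number of types is

$$R\exp\{(1+o_P(1))\,\eta R/2\}.$$

### 4.3 Beyond the Second Threshold

A large rank might be harmless if the extra directions were too weak to affect outcomes. The next result shows that they are as strong as the observed factors. Each observed factor has a loading vector distributed as $N(0,I_J)$, and the budget per factor is $h/R$.

**Theorem 3 (Unexplained Low Rank).** *Assume G1 and G2, let $R\le h=o(R^2/\Lambda)$, and fix $\varepsilon\in(0,1)$. With high probability, the following holds for every model with $H\le h$. There are an orthogonal projection $\Pi$ on $\mathbb R^J$ of rank at least $(1-\varepsilon)J$ and type means $f_g(s)$, linear in $g\in\mathbb R^J$, such that*

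$$\sum_sP_j(s)f_g(s)=(\Pi g)_j\quad\text{for all }j,g,\qquad \mathbb E_{g\sim N(0,I_J)}\sum_s\bar P(s)f_g(s)^2\le(1+\varepsilon)\frac hR .$$

*In particular, the model has rank at least $(1-\varepsilon)J$. If $f_g$ is the post-intervention control mechanism, then for all but $\sqrt\varepsilon J$ targets, all weights $\beta$ that do not depend on $g$ have root mean squared error at least*

$$1-\varepsilon^{1/4}\sqrt{1+|\beta|^2}.$$

Appendix D gives the proof.

Ignoring the donors and predicting zero has error at most $1$. The lower bound covers all convex weights, even those chosen with full knowledge of the $P_j$. The hypothesis says that $\eta R/\Lambda\to\infty$, which holds for every fixed $\eta>0$.

### 4.4 Implications

**Variances are a diagnostic.** [SSMB22] observe that pre-intervention fit does not reveal whether an SC is valid. Theorem 1 shows that one more number per period can reveal that some fit is invalid, without measuring any cause.

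**More donors have two effects.** Raising $J$ widens the middle regime at both ends. There, a model of rank $o(J)$ exists, and by the leverage argument almost all its targets have valid weights. But no model is faithful, so fit alone does not certify them.

**Linearity can be a separate assumption.** If the factor model continues to hold after the intervention, SC works in all three regimes. Above the first threshold, however, that continuation restricts future mechanisms. It does not follow from the invariance assumptions.

**Remark 2.** The negative results tolerate noise and unequal factors. Suppose the $\mu_j$ are independent $N(\delta,\Sigma)$. If $\Sigma$ has $R$ eigenvalues at least $1$, a linear contraction maps the panel to G1 without increasing $H$ or changing the $P_j$. So Theorem 3 and the lower bound in Theorem 2(b) still hold. If $\Sigma$ has rank $r=o(J)$, possibly fixed, Theorem 1 and Lemma 1 below show that faithful models need $H\ge(2-o_P(1))\log(J/r)\,(\operatorname{tr}\Sigma^{1/2})^2$.

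## 5 Discussion & Future Work

Aggregation can account for a factor model when groups differ little relative to the individuals in them. We have determined how little: exactly for faithful models of any panel, and to first order for Gaussian loadings.

We have not analyzed data, and panels of large, similar states may well lie in the first regime. Testing the inequalities under sampling error is left open. So is the least rank when $\eta R/\Lambda$ tends to a constant above one.

## Appendix A. Proof of Theorem 1

The argument is a duality in the style of optimal design [KW60]. Translate so that $\bar\mu=0$, and let $L$ be the span of the $\mu_j$. The case $L=\{0\}$ is trivial. Otherwise $0$ is interior to $\mathcal C$ in $L$, so

$$V=\{v\in L:\ 1+\langle v,x\rangle\ge0\text{ for all }x\in\mathcal C\}$$

is a compact neighborhood of $0$ in $L$. Expectations are over $s\sim\bar P$.

**Step 1: linearizing a model.** For each type, regress on $(1,\mu_j)$ across groups:

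$$P_j(s)/\bar P(s)=1+\langle v_s,\mu_j\rangle+r_j(s),\qquad v_s\in L .$$

By Remark 1, the model is faithful exactly when all residuals vanish. Regression is linear in the response, and we have $\sum_sP_j(s)=1$ and $\sum_sP_j(s)\lambda(s)=\mu_j$. Hence

$$\mathbb Ev=0,\qquad \mathbb E\,\lambda v^\top=\operatorname{Proj}_L.\tag{2}$$

Put $\theta=\max_{j,s}(-r_j(s))\ge0$. Since $P_j(s)\ge0$, the vectors $w_s=v_s/(1+\theta)$ lie in $V$.

**Step 2: the lower bound and (c).** Let $(Q,b)$ be feasible in (1), and put $B=(Q+bb^\top)^{1/2}$. Then $b$ and the range of $Q$ lie in $L$. For $w\in V$, minimizing $1+\langle w,x\rangle$ over the ellipsoid gives $|Bw|\le1+\langle b,w\rangle$. Squaring gives

$$w^\top Qw\le1+2\langle b,w\rangle.\tag{3}$$

Therefore $\mathbb E\,w^\top Qw\le1$. By (2) and Cauchy–Schwarz,

$$\operatorname{tr}Q^{1/2}=\mathbb E\langle\lambda,Q^{1/2}v\rangle\le(1+\theta)\sqrt H .$$

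So $\rho\le(1+\theta)\sqrt H$, and faithful models have $H\ge\rho^2$.

For (c), we have $\theta\ge\rho/\sqrt H-1>0$. Let $(j,s)$ attain $\theta$, and let $K$ be the hat matrix of the regression. Then $\sum_iK_{ji}P_i(s)-P_j(s)=\theta\bar P(s)$. A nonzero residual forces $K_{jj}<1$. The weights $\beta_i=K_{ji}/(1-K_{jj})$, $i\ne j$, fit target $j$ and give the discrepancy $\theta\bar P(s)/(1-K_{jj})\geq\theta\bar P(s)$.

**Step 3: constructing faithful models.** Let $\mathcal M$ be the set of matrices $\mathbb Evv^\top$ of finitely supported mean-zero laws on $V$. It is convex, compact by Carathéodory's theorem, and contains a matrix invertible on $L$. All inverses below are taken on $L$ and extended by zero.

Given such a law $\bar P$ with invertible $M$, set

$$P_j(s)=\bar P(s)(1+\langle v_s,\mu_j\rangle),\qquad\lambda(s)=M^{-1}v_s.$$

This is a faithful model with $\mathbb E\lambda\lambda^\top=M^{-1}$.

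**Step 4: attainment.** Let $M$ minimize $\operatorname{tr}M^{-1}$ over the invertible elements of $\mathcal M$, with value $h$. The minimum exists because the objective diverges at singular matrices. Put $Q=M^{-2}/h$. First-order optimality gives $\operatorname{tr}(QM')\le1$ for all $M'\in\mathcal M$.

For $x\in V$, let $\phi(x)$ be the supremum of $\mathbb E\,v^\top Qv$ over finitely supported laws on $V$ with mean $x$. This function is finite and concave, with $\phi(0)\le1$ and $\phi(w)\ge w^\top Qw$. A supergradient $2b\in L$ at $0$ therefore gives (3) on $V$.

Inequality (3) implies $1+\langle b,w\rangle\geq1/2$, and hence $|Bw|\le1+\langle b,w\rangle$ on $V$. By the bipolar theorem, $b+B\mathbb B\subseteq\mathcal C$. So $\rho\ge\operatorname{tr}Q^{1/2}=\sqrt h$. Step 3 gives a faithful model with $H=h$, which proves (a).

**Step 5: part (b).** In a faithful model, (2) makes $M=\mathbb Evv^\top$ invertible and gives

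$$0\preceq\mathbb E(\lambda-M^{-1}v)(\lambda-M^{-1}v)^\top=\mathbb E\lambda\lambda^\top-M^{-1}.$$

With Step 3, this shows that the attainable variance vectors are those dominating $\operatorname{diag}(M^{-1})$ for some invertible $M\in\mathcal M$. This set is convex, since inversion is matrix convex. It is closed, since $\mathcal M$ is compact and bounded $\operatorname{tr}M^{-1}$ keeps $M$ away from singularity. It is also upward closed and lies in the non-negative orthant.

A point outside it is therefore strictly separated by a non-negative linear functional, which can be perturbed to have positive coefficients $d_t^2$. By (a), applied to the panel $D\mu_j$, the minimum of this functional on the set is $\rho(D\mathcal C)^2$. This proves both directions of (b). ∎

## Appendix B. Preliminaries for Factor Models

We use four published results.

**F1** [LM00]. For $g\sim N(0,I_d)$, $a_i\ge0$ and $x>0$, each of the events $\sum a_ig_i^2<\sum a_i-2(x\sum a_i^2)^{1/2}$ and $|g|>\sqrt d+\sqrt{2x}$ has probability at most $e^{-x}$.

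**F2** [Šid67]. For centered jointly Gaussian $Z_j$, we have $\Pr(\max_j|Z_j|\le t)\ge\prod_j\Pr(|Z_j|\le t)$.

**F3** [BEHW89]. Take $n\ge R+1$ i.i.d. points in $\mathbb R^R$, and let $np\ge8$. The probability that they all miss some open half-space of measure greater than $p$ is at most $2(2en/(R+1))^{R+1}2^{-np/2}$.

**F4** [BSS12]. If a finite sum $M=\sum_iv_iv_i^\top$ has rank $r$ and $0<\varepsilon<1$, there are $a_i\ge0$, at most $Cr/\varepsilon^2$ of them nonzero, with $M\preceq\sum_ia_iv_iv_i^\top\preceq(1+\varepsilon)M$. Here $C$ is an absolute constant.

Replacing $\lambda$ by $F^\top(\lambda-\delta)$ gives a model of the $u_j$ with the same $P_j$ and no larger $H$. Conversely, a model of the $u_j$ embeds isometrically as a model of the $\mu_j$. The two panels have the same relations, so we assume $\mu_j=u_j$.

Let $U$ be the $J\times R$ matrix with rows $u_j$, let $\|\cdot\|$ be the Frobenius norm, and put $a=\max_j|u_j|$. By F1 and G2, with high probability,

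$$a\le(1+o(1))\sqrt R,\qquad\|U\|^2=(1+o(1))JR,\qquad|\bar u|=o(1).$$

**Lemma 1.** *Fix $\varepsilon\in(0,1)$. If $n/R\to\infty$, then with high probability the convex hull of $n$ independent $N(0,I_R)$ points contains $r\mathbb B$, where $r=(1-\varepsilon)\sqrt{2\log(n/R)}$.*

*Proof.* For a unit vector $e$, the half-space $\{x:\langle e,x\rangle>r\}$ has measure $(n/R)^{-(1-\varepsilon)^2+o(1)}$. This eventually exceeds $p=(n/R)^{-(1-\varepsilon)}$. Since $np=R(n/R)^\varepsilon$, the bound in F3 tends to zero. So every such half-space contains a point, and the claim follows by separation. ∎

Given a model, let $\pi_s\in\mathbb R^J$ be the distribution of an individual's group given their type, and define

$$\pi_s(j)=\frac{P_j(s)}{J\bar P(s)},\qquad A=J\sum_s\bar P(s)\,\pi_s\pi_s^\top .$$

The matrix $A$ is positive semidefinite and doubly stochastic, so $A\preceq I$. Its rank is the rank of the model. Write $A^+$ for its pseudoinverse.

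**Lemma 2.** *A vector $y$ has the form $y_j=\sum_sP_j(s)f(s)$ exactly when it lies in the range of $A$. The least value of $\sum_s\bar P(s)f(s)^2$ is then $y^\top A^+y/J$, and the minimizer is linear in $y$. For every $B\succeq A$, the columns of $U$ lie in the range of $B$, and*

$$\operatorname{tr}(U^\top B^+U)\le J(H+|\bar u|^2).\tag{4}$$

*Proof.* Let $G$ have columns $(J\bar P(s))^{1/2}\pi_s$, and put $\varphi_s=(J\bar P(s))^{1/2}f(s)$. Then $A=GG^\top$ and $y=G\varphi$, so the first two claims describe the least-norm solution of a linear system. Applying them to each coordinate of $\lambda$ gives (4) for $B=A$. The general case follows from $y^\top A^+y=\sup_x(2\langle x,y\rangle-x^\top Ax)$. ∎

## Appendix C. Proof of Theorem 2

**Part (a).** By Theorem 1, it suffices to show that $\rho=(1+o_P(1))R\sqrt\Lambda$. By Lemma 1, $\mathcal C$ contains a centered ball of radius $(1-\varepsilon)\sqrt\Lambda-|\bar u|$. This gives the lower bound.

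For the upper bound, we use Šidák's inequality as in [Glu89]. Fix $U$ and a feasible $(Q,b)$. Put $B=(Q+bb^\top)^{1/2}$, so that $\operatorname{tr}Q^{1/2}\le\operatorname{tr}B$. Comparing the widths of the ellipsoid and of $\mathcal C$ gives

$$|Bg|\le\max_j|\langle u_j,g\rangle|\qquad\text{for all }g\in\mathbb R^R.$$

Now let $g\sim N(0,I_R)$. Taking second moments yields $\operatorname{tr}B^2=O(a^2\log J)$.

Set $y=R/\log J$, $t=a\sqrt{2\log(J/y)}$ and $x=2y+1$. By F2,

$$\Pr(|Bg|\le t)\ge(1-y/J)^J\ge e^{-2y}>2e^{-x}.$$

By F1, some $g$ therefore satisfies all three inequalities

$$|Bg|\le t,\qquad|g|\le\sqrt R+\sqrt{2x},\qquad g^\top Bg\ge\operatorname{tr}B-2\sqrt{x\operatorname{tr}B^2}.$$

By G2, $x=o(R)$ and $2\log(J/y)=(1+o(1))\Lambda$. Hence

$$\operatorname{tr}B\le(\sqrt R+\sqrt{2x})\,t+O(R)=(1+o(1))R\sqrt\Lambda .$$

**Part (b), upper bound.** Put $\ell=\log(k/R)$ and $r=(1-\varepsilon)\sqrt{2\ell}$. By Lemma 1 and F1, there are $k$ points of norm at most $(1+o(1))\sqrt R$ whose hull contains $r\mathbb B$. Multiply them by $a/r$ and use them as the $\lambda(s)$. Each $u_j$ is a convex combination of these points, which defines $P_j$. Then $H\le\max_s|\lambda(s)|^2\le(1+o(1))R^2/r^2$.

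**Part (b), lower bound.** Fix $\alpha\in(0,1)$, and choose $\varepsilon>0$ with $2\varepsilon+(1+\varepsilon)\alpha<1$. Put

$$k'=\lceil Ck/\varepsilon^2\rceil,\qquad n=\lceil\varepsilon R/\ell\rceil,\qquad N=nJ.$$

We first define an event that does not involve any model. Consider the $J\times k'$ matrices $\Gamma$ of non-negative integers with total $N$. Their number is at most $\binom{Jk'+N}{N}$. Since $\ell\to\infty$ and $\ell=o(R)$, the logarithm of this number is at most

$$N\big(1+\log(1+k'/n)\big)=(\varepsilon+o(1))JR.$$

Let $\Pi_\Gamma$ project onto the column space of $\Gamma$. Each $\|\Pi_\Gamma U\|^2$ is chi-squared with at most $k'R=o(JR)$ degrees of freedom. By F1 and a union bound, with high probability,

$$\max_\Gamma\|\Pi_\Gamma U\|^2\le(2\varepsilon+o(1))JR.\tag{5}$$

On this event, suppose that some model of rank at most $k$ has $H+|\bar u|^2\le h_0:=\alpha R^2/(2\ell)$. By F4, there is a matrix $B=\sum_sq_s\pi_s\pi_s^\top$, with $q_s\geq 0$ and at most $k'$ terms, such that $A\preceq B\preceq(1+\varepsilon)A$. Its total weight is

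$$q=\sum_sq_s=\mathbf 1^\top B\mathbf 1\le(1+\varepsilon)J.$$

Put $z_s=U^\top B^+\pi_s$. By Lemma 2,

$$\sum_sq_s\pi_sz_s^\top=U,\qquad\sum_sq_s|z_s|^2=\operatorname{tr}(U^\top B^+U)\le Jh_0 .$$

We now use Maurey's sampling method [Pis81], holding $U$ fixed. Draw $N$ independent pairs $(j_i,s_i)$ with probabilities $q_s\pi_s(j)/q$, and put $\hat U=\frac qN\sum_ie_{j_i}z_{s_i}^\top$. Then $\mathbb E\hat U=U$ and

$$\mathbb E\|\hat U\|^2\le\|U\|^2+\frac{qJh_0}{N}\le\Big(1+\frac{(1+\varepsilon)\alpha}{2\varepsilon}+o(1)\Big)JR .$$

The columns of $\hat U$ lie in the column space of the matrix $\Gamma$ that counts the sampled pairs. By Cauchy–Schwarz and (5),

$$\|U\|^4=\big(\mathbb E\langle U,\hat U\rangle\big)^2\le\max_\Gamma\|\Pi_\Gamma U\|^2\;\mathbb E\|\hat U\|^2\le\big(2\varepsilon+(1+\varepsilon)\alpha+o(1)\big)J^2R^2 .$$

This contradicts $\|U\|^2=(1+o(1))JR$. Since $\alpha<1$ was arbitrary and $|\bar u|=o(1)$, the lower bound follows. ∎

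## Appendix D. Proof of Theorem 3

The model may depend on $U$ in any way. The key point is that, after a small ridge is added, there are few essentially different matrices $A$. For an integer $m$, put

$$A_m=(1-1/m)A+I/m.$$

Then $A_m\succeq A$ and $A_m\succeq I/m$.

**Lemma 3.** *Let $J\geq2$, $1\le m\le J$ and $0<\xi<1$. There is a deterministic set $\mathcal B$ of matrices $B\succeq I/m$, with $\log|\mathcal B|\le C_\xi\,mJ\log J$, such that every model has some $B\in\mathcal B$ with $A_m\preceq B\preceq(1+2\xi)A_m$.*

*Proof.* Draw $s\sim\bar P$, and let $\hat\pi$ be the empirical distribution of $m$ independent draws from $\pi_s$. Since $\mathbb E\pi_s=\mathbf 1/J$,

$$J\,\mathbb E\hat\pi\hat\pi^\top=(1-1/m)A+\frac Jm\operatorname{diag}(\mathbb E\pi_s)=A_m .$$

By F4, a non-negative combination of $n=\lceil CJ/\xi^2\rceil$ matrices $\hat\pi\hat\pi^\top$ lies between $A_m$ and $(1+\xi)A_m$. Evaluating the quadratic forms at $\mathbf 1$ shows that its coefficients sum to at most $2J$.

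Round each coefficient up to a multiple of $\xi/(nm)$. This adds at most $(\xi/m)I\preceq\xi A_m$. There are at most $J^m$ possible vectors $\hat\pi$, so at most $\big(J^m(2+2Jnm/\xi)\big)^n$ matrices arise. ∎

**A trace bound.** Fix a small $\xi>0$. By G2, $\Lambda$ has the order of $\log J$, so $R\le h=o(R^2/\log J)$. We can therefore choose integers $m\le J$ with

$$h/R=o(m),\qquad m^2\log J=o(h).$$

For fixed $B\in\mathcal B$, the quantity $\operatorname{tr}(U^\top B^{-1}U)$ is a weighted sum of independent squared standard Gaussians. The weights are at most $m$ and sum to $W=R\operatorname{tr}B^{-1}$. Apply F1 with $x=\log|\mathcal B|+J$, and use $2\sqrt{xmW}\le\xi W+xm/\xi$. With high probability, simultaneously for all $B\in\mathcal B$,

$$\operatorname{tr}(U^\top B^{-1}U)\ge(1-\xi)R\operatorname{tr}B^{-1}-o(Jh).$$

On this event, take any model with $H\le h$ and its matrix $B$ from Lemma 3. By (4),

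$$\operatorname{tr}A_m^{-1}\le(1+2\xi)\operatorname{tr}B^{-1}\le\Big(\frac{1+2\xi}{1-\xi}+o(1)\Big)\frac{Jh}{R},\tag{6}$$

uniformly over such models.

**The mechanism.** Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalues $\alpha>1/(\xi m)$. Each remaining eigenvector has $A_m$-eigenvalue at most $2/(\xi m)$. By (6), the number of these is $O(Jh/(\xi mR))=o(J)$. So $\Pi$ has rank $(1-o(1))J$.

A retained eigenvector has $A_m$-eigenvalue at most $\alpha+1/m\le(1+\xi)\alpha$. Let $f_g$ be the minimizer in Lemma 2 for $y=\Pi g$. Then

$$\mathbb E_g\sum_s\bar P(s)f_g(s)^2=\frac1J\operatorname{tr}(\Pi A^+)\le\frac{1+\xi}{J}\operatorname{tr}A_m^{-1}.$$

By (6), this is at most $(1+\varepsilon)h/R$ when $\xi$ is small and $J$ is large.

**The prediction error.** Since $\sum_j|(I-\Pi)e_j|^2\le\varepsilon J$, all but $\sqrt\varepsilon J$ targets have $|(I-\Pi)e_j|\le\varepsilon^{1/4}$. For such a target, put $c=e_j-\sum_{i\ne j}\beta_ie_i$. The SC error is $\langle c,\Pi g\rangle$, whose root mean square is $|\Pi c|$. Finally,

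$$1=\langle e_j,\Pi c\rangle+\langle(I-\Pi)e_j,c\rangle\le|\Pi c|+\varepsilon^{1/4}\sqrt{1+|\beta|^2}.\qquad∎$$
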